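\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\ceiling}[1]{\left\lceil{#1}\right\rceil}

\begin{document}

\title{A Note on a Short Proof of the Suspension-as-Blocking Test for Uniprocessor Fixed-Priority Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Suspension-as-Blocking Test}
\institute{}

\maketitle

\begin{abstract}
This note gives a short proof of Jane W. S. Liu's schedulability test for self-suspending tasks, which Chen, Huang, and Nelissen proved correct in 2016. The setting is theirs: sporadic tasks with constrained deadlines run on one processor under preemptive fixed priorities, and the tasks above the one being tested meet their deadlines. The proof is an induction in which a window of fixed length is shifted along the given schedule. It transforms neither the schedule nor the tasks, and it needs no earlier result.
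\end{abstract}

\section{Introduction}

This note gives a short proof of the theorem of Chen, Huang, and Nelissen \cite{CHN} that justifies Liu's test \cite[Pages 164--165]{Liu} for self-suspending tasks under preemptive fixed-priority scheduling on one processor.

We use the model of \cite{CHN}. There are $n$ sporadic tasks $\tau_1,\ldots,\tau_n$ with distinct priorities, listed from highest to lowest. Task $\tau_i$ releases jobs at nonnegative times that are at least $T_i>0$ apart. Each of its jobs executes for at most $C_i>0$ time units and is suspended for at most $S_i\geq 0$ time units in total, in any pattern. A job finishes as soon as it has neither execution nor suspension left. We call a job \emph{current} if it has been released, it has not finished, and all earlier jobs of its task have finished. At each instant, the processor executes the highest-priority job that is current and not suspended, if there is one.

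The response time of a job is the time from its release until it finishes. The worst-case response time $R_i$ is the supremum of the response times of the jobs of $\tau_i$ over all schedules allowed by the model. Task $\tau_i$ has a relative deadline $D_i\leq T_i$, and it meets its deadlines if $R_i\leq D_i$. When $\tau_k$ is tested, $\tau_1,\ldots,\tau_{k-1}$ are assumed to meet their deadlines. We only use the consequence that $R_i\leq T_i$ for $i<k$.

\section{Suspension Time as Blocking Time}

Liu \cite{Liu} accounts for the effect of all suspensions on $\tau_k$ by the blocking time
\[
B_k=S_k+\sum_{i=1}^{k-1}b_i,\qquad\text{where } b_i=\min(C_i,S_i).
\]
As pointed out in \cite{CHN}, the terms $b_i$ already occur in the work of Rajkumar, Sha, and Lehoczky \cite[Page 267]{RSL}. In its time-demand form, the test accepts $\tau_k$ if some $t$ with $0<t\leq D_k$ satisfies
\begin{equation}
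\label{eq:test}
C_k+B_k+\sum_{i=1}^{k-1}\ceiling{\frac{t}{T_i}}C_i\leq t.
\end{equation}

The proof in \cite{CHN} first turns the suspension of $\tau_k$ into execution, by appeal to earlier results. It then builds a sequence of $k$ reduced schedules. Each reduction deletes jobs, may insert an artificial job, and has to be shown to preserve the response time under study. The interval of analysis is extended backwards along the way, and the work and idle time in all its prefixes are finally bounded. The same method is developed further in \cite{CNH} for a test that dominates Eq.~\eqref{eq:test}, and in \cite{GUC} for arbitrary deadlines and arrival curves. We do not treat these more general tests here. We know of no earlier proof of Liu's test that avoids such a construction. The review \cite{Review} remarks that it is unclear why suspension should act as blocking, and this remark is recalled in 2026 by Frichert et al.~\cite{FGSC}.

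We keep one idea from \cite{CHN}. A job of $\tau_j$ that is unfinished at the start of an interval can be handled either by counting its remaining work, which is at most $C_j$, or by going back to its release, which uncovers at most $S_j$ idle time. We also bound the joint workload of the $j$ highest-priority tasks by recursion on $j$, as is familiar for tasks without suspension, e.g., from Bini and Buttazzo \cite{BB}. What is new is to move \emph{both} ends of the interval, and to prove a bound for \emph{all} intervals of a given length. The induction hypothesis then applies directly to the moved interval in the original schedule, so no reduction is needed.

\section{Our Proof}

Fix any schedule. For $x\leq y$, let $W_j(x,y)$ be the amount of time in $[x,y)$ during which the processor executes one of $\tau_1,\ldots,\tau_j$, with $W_0(x,y)=0$. The following property is immediate from the scheduling rule.

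\begin{property}
\label{prop:rule}
Whenever a job of $\tau_j$ is current, it executes, or it is suspended, or one of $\tau_1,\ldots,\tau_{j-1}$ executes.
\end{property}

\begin{lemma}
\label{lem:window}
If $R_i\leq T_i$ for all $i\leq j$, then for all $a\geq 0$ and $t>0$,
\[
W_j(a,a+t)\leq\sum_{i=1}^{j}\left(b_i+\ceiling{\frac{t}{T_i}}C_i\right).
\]
\end{lemma}

\begin{proof}
We fix $t$ and use induction on $j$, the case $j=0$ being trivial. For $j\geq1$, write the right-hand side as $H+b_j$. By a \emph{window} we mean an interval $[x,x+t)$ with $x\geq0$. Task $\tau_j$ releases at most $\ceiling{t/T_j}$ jobs in a window. By the induction hypothesis, these jobs and the tasks $\tau_1,\ldots,\tau_{j-1}$ together execute for at most $H$ time units in that window.

The only other contribution to $W_j$ comes from a \emph{carry-in job}, i.e., a job of $\tau_j$ that is released before the window and is unfinished at its start. If $[a,a+t)$ has no carry-in job, we are done. Otherwise, let $J$ be one, released at $r<a$. Since $R_j\leq T_j$, each job of $\tau_j$ finishes by the release of the next. Hence $J$ is the only carry-in job, and
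\begin{equation}
\label{eq:C}
W_j(a,a+t)\leq H+C_j.
\end{equation}

For the same reason, the window $[r,r+t)$ has no carry-in job, and $J$ is current throughout $[r,a)$. The first fact gives $W_j(r,r+t)\leq H$. The second gives $W_j(r,a)\geq a-r-S_j$ by Property~\ref{prop:rule}. Splitting $[r,a+t)$ once at $a$ and once at $r+t$, we obtain
\begin{align}
W_j(a,a+t)&=W_j(r,r+t)+W_j(r+t,a+t)-W_j(r,a)\notag\\
&\leq H+(a-r)-(a-r-S_j)=H+S_j.\label{eq:S}
\end{align}
Eqs.~\eqref{eq:C} and \eqref{eq:S} together give $W_j(a,a+t)\leq H+b_j$. \qed
\end{proof}

\begin{theorem}
\label{thm:main}
Suppose that $R_i\leq T_i$ for all $i<k$, and let $t>0$ satisfy Eq.~\eqref{eq:test}. If $R_k\leq T_k$ or $t\leq T_k$, then $R_k\leq t$.
\end{theorem}

\begin{proof}
Otherwise, some schedule has a first job $J$ of $\tau_k$ whose response time exceeds $t$. Let $a$ be its release time. The earlier jobs of $\tau_k$ have response times at most $\min(R_k,t)\leq T_k$, so they finish by $a$. Thus $J$ is current throughout $[a,a+t)$. As $J$ is unfinished at $a+t$, its execution and suspension in this interval add up to less than $C_k+S_k$. Property~\ref{prop:rule} and Lemma~\ref{lem:window} now give
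\[
t<C_k+S_k+W_{k-1}(a,a+t)\leq C_k+B_k+\sum_{i=1}^{k-1}\ceiling{\frac{t}{T_i}}C_i,
\]
which contradicts Eq.~\eqref{eq:test}. \qed
\end{proof}

Since $D_k\leq T_k$, this proves that the test is correct. The results of \cite{CHN} are phrased in terms of the task $\tau_k'$ obtained from $\tau_k$ by replacing $(C_k,S_k)$ with $(C_k+S_k,0)$. The next corollary states Theorem~1 and Corollaries~1 and~2 of \cite{CHN} in that form.

\begin{corollary}
\label{cor:original}
Suppose that $R_i\leq T_i$ for all $i<k$, and that $R_k'$ is the least $t>0$ satisfying Eq.~\eqref{eq:test}.\footnote{The equation written out for $R_k'$ in \cite{CHN} has $C_k+S_k+B_k$ in place of $C_k+B_k$. Its solutions also satisfy Eq.~\eqref{eq:test}, so the corollary holds for that reading too, with the same proof.} The worst-case response time of $\tau_k'$ is at most $R_k'$ whenever either of these two quantities is at most $T_k$. Moreover, if $R_k'\leq T_k$, then $R_k\leq R_k'$.
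\end{corollary}

\begin{proof}
Replacing $\tau_k$ with $\tau_k'$ leaves Eq.~\eqref{eq:test} and the higher-priority tasks unchanged. Apply Theorem~\ref{thm:main} with $t=R_k'$ to each of the two task systems. \qed
\end{proof}

The utilization form of the test follows in the usual way from the bound of Liu and Layland \cite{LL}, which is used only here.

\begin{corollary}
Suppose that $T_1\leq\cdots\leq T_k$ and that $R_i\leq T_i$ for all $i<k$. If $\frac{C_k+B_k}{T_k}+\sum_{i=1}^{k-1}\frac{C_i}{T_i}\leq k(2^{1/k}-1)$, then $R_k\leq T_k$.
\end{corollary}

\begin{proof}
By \cite{LL}, if $k$ periodic tasks without suspension start at time $0$, have rate-monotonic priorities, and have total utilization at most $k(2^{1/k}-1)$, then each job finishes within its period. Apply this to the periods $T_1,\ldots,T_k$ and the execution times $C_1,\ldots,C_{k-1},C_k+B_k$. The first job of the last task finishes at some $t\leq T_k$. All higher-priority jobs released in $[0,t)$ have finished by then, so $t$ satisfies Eq.~\eqref{eq:test}, and Theorem~\ref{thm:main} applies. \qed
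\end{proof}

We close with an example that shows why Lemma~\ref{lem:window} treats the tasks jointly. Take the two tasks
\begin{itemize}
\item $T_1=10$, $C_1=2$, $S_1=0$,
\item $T_2=6$, $C_2=3$, $S_2=1$,
\end{itemize}
for which Theorem~\ref{thm:main} gives $R_1\leq2$ and $R_2\leq6$. In Figure~\ref{fig:example}, a job of $\tau_2$ is released at time $0$, is suspended in $[0,1)$, waits for $\tau_1$ in $[1,3)$, and executes in $[3,6)$. The next job executes in $[6,9)$.

Let $a=3$ and $t=6$. Task $\tau_2$ executes for $6$ time units in $[3,9)$, although its own term in the lemma is only $b_2+\ceiling{t/T_2}C_2=4$. The bound therefore fails task by task. However, the two excess units were pushed into the window by $\tau_1$, and the shift to $[0,6)$ charges them to $\tau_1$. Here $W_2(0,6)=5=H$ and $W_2(3,9)=6=H+S_2$. The same reasoning explains the blocking term in general: by Eq.~\eqref{eq:S}, shifting a window back to the release of its carry-in job loses at most $S_j$ of joint workload, however long that job was preempted.

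\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.9cm,y=0.7cm,>=latex]
\draw[->] (0,1.4) node[left] {$\tau_1$} -- (10,1.4);
\draw[->,thick] (1,1.4) -- (1,2.4);
\draw[fill=black!15] (1,1.4) rectangle (3,1.9);
\draw[->] (0,0) node[left] {$\tau_2$} -- (10,0);
\draw[fill=black!15] (3,0) rectangle (6,0.5);
\draw[fill=black!15] (6,0) rectangle (9,0.5);
\draw[->,thick] (0,0) -- (0,1);
\draw[->,thick] (6,0) -- (6,1);
\draw[dashed,thick] (0,0.25) -- (1,0.25);
\foreach \x in {0,...,9} {\draw (\x,0) -- (\x,-0.1) node[below] {\small $\x$};}
\draw[|-|] (3,-1.2) -- node[fill=white] {\small $[a,a+t)$} (9,-1.2);
\draw[|-|] (0,-2) -- node[fill=white] {\small $[r,r+t)$} (6,-2);
\end{tikzpicture}
\caption{The shift in the proof of Lemma~\ref{lem:window}. Upward arrows mark releases, boxes mark execution, and the dashed line marks suspension.}
\label{fig:example}
\end{figure}

\end{document}
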